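\documentclass[12pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A zero--one law for delayed resilient trajectory tracking in linear time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a thruster escapes control, the remaining thrusters can only respond after a delay. We ask how large a malfunction can then be tolerated, meaning that the tracking error stays bounded for every undesirable input and every sufficiently small model error. The error bound and the admissible model error may depend on the delay. For linear time-varying systems with known bounded coefficients and compact convex input sets, we prove that only two behaviors are possible. Either the critical amplitude equals, at every delay, that of a controller knowing the entire future of the malfunction, or it tends to zero as the delay grows. An explicit function of the adjoint equation decides between the two cases. In the second case it also gives the order of decay, provided some malfunction is tolerated. No periodicity, spectral or matching assumption is made. In the low-thrust limit, the law extends to uniformly smooth nonlinear systems along unforced trajectories. In that limit, the inspector satellite of Bouvier, Panag, Woollands and Ornik can follow a natural elliptic orbit around its target, at any fixed delay, after losing control of any one of its five thrusters.
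\end{abstract}

\section*{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb{B}$ for the closed unit ball of $\mathbb{R}^n$, and $\dist_1$ for the distance in the norm $\|\cdot\|_1$. The measurable signals with values in $\mathcal{X}$ form the set $\mathcal{F}(\mathcal{X})$. A nonempty compact convex set $\mathcal{X}$ has support function $h_\mathcal{X}(p) := \max_{x \in \mathcal{X}} p^\top x$. Support functions are exactly the finite sublinear functions, they add under the Minkowski sum $\oplus$, and inclusions of sets correspond to inequalities between them \cite{Schneider}.

A \emph{list} is a finite family of vectors, with repetitions allowed, and $P \cup Q$ is the concatenation of two lists. For a function $g$ we set $g[P] := \sum_{p \in P} g(p)$. The zonotope $\mathcal{Z}(P) := \bigoplus_{p \in P} [-p,p]$ has support function $x \mapsto \sum_{p \in P} |p^\top x|$. A list $P'$ \emph{splits} $P$ if it is obtained by replacing each $p \in P$ with one or more vectors whose sum is $p$. In that case $g[P] \leq g[P']$ for every sublinear $g$, and hence $\mathcal{Z}(P) \subseteq \mathcal{Z}(P')$.

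\section{Introduction}

An actuator that keeps operating without obeying its commands acts as an adversary with strength comparable to that of the controller. Resilience theory studies which missions remain feasible after such a \emph{loss of control authority} \cite{BO}. Its basic tool is H\'ajek's duality theorem \cite{Hajek}, in which the controller observes the undesirable input and cancels it instantly. Finite-horizon reachability for nonlinear systems has recently been studied in \cite{PO}.

Bouvier, Panag, Woollands and Ornik \cite{BPWO} brought actuation delay into this theory, with an orbital inspection mission in mind. Their sufficient conditions for linear systems require that each undesirable input can be cancelled exactly after a fixed correction time. They show that no such time exists for their spacecraft, whose thrusters rotate along the reference trajectory. They then obtain a guarantee for one of the five thrusters, when the undesirable thrust varies little during the delay. Their study ends with a simulated Pareto front of tolerable amplitude against delay. That front raises a general question: does delay only degrade accuracy, or does it also consume control authority?

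Existing theory answers this question in special cases. Without an adversary, null controllability with bounded inputs is characterized by divergent integrals of adjoint solutions \cite{SB}, and stabilizable time-invariant systems without exponential instability can be stabilized with bounded inputs at any delay \cite{YC}. Boundedness under saturation is known for certain classes of sustained disturbances \cite{Wang}. For time-invariant systems in discrete time, invariant sets can be computed at a given delay \cite{LYO}, and their growth with disturbance preview has been quantified \cite{LO}. The closest idea to ours is Blackwell's approachability theorem \cite{Blackwell}: in the absence of drift, seeing the opponent's move first brings no long-run advantage. Blackwell's argument uses the Euclidean distance as a potential. It does not apply to a drift that amplifies and shears the error, as relative orbital motion already does.

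We treat every linear time-varying system with known bounded coefficients and compact convex input sets. Let $\sigma^*(\tau)$ be the critical amplitude of the malfunction for keeping the error bounded with delay $\tau$, robustly to small model errors. Let $\sigma^*_{cl}$ be the same quantity for a \emph{clairvoyant} controller, which knows the whole malfunction in advance. With $A$ the drift matrix and $C$ the matrix of the lost actuators, we define the \emph{exposure}
\begin{equation}\label{eq:G}
G(\tau) := \lim_{L \to \infty}\ \sup_{s,\, p}\ \frac{\int_s^{s+\tau} \|C(t)^\top p(t)\|\, dt}{\int_{s+\tau}^{s+\tau+L} \|p(t)\|\, dt},
\end{equation}
where $s \geq 0$ and $p$ ranges over the nonzero solutions of $\dot p = -A(t)^\top p$.

This work makes four contributions. First, if $G \equiv 0$, then $\sigma^*(\tau) = \sigma^*_{cl}$ for every delay, and an open-loop inequality identifies this value. Second, in all other cases $G(\tau) \to \infty$ and $\sigma^*(\tau) \to 0$, with $\sigma^*(\tau)$ of exact order $1/G(\tau)$ when $\sigma^*_{cl} > 0$. Third, if a clairvoyant controller can bring every initial error into a fixed ball and keep it there, in a time bounded in terms of the size of that error, then a controller with any delay can do so for a larger ball. Fourth, the first two results extend to nonlinear systems along unforced trajectories in the low-thrust limit. The main new tool is an inequality on splittings of adjoint vectors, proved with a potential built from the minors of a matrix.

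Section~\ref{sec:background} states the problem and Section~\ref{sec:obstructions} derives two necessary conditions. Section~\ref{sec:theory} proves the results for linear systems, and Section~\ref{sec:nonlinear} transfers them to nonlinear dynamics. Section~\ref{sec:scenarios} treats three scenarios, including the inspector satellite.

\section{Motivation and background}\label{sec:background}

The inspector satellite of \cite{BPWO} has a linear drift, and its thrust directions turn with its attitude. For a prescribed attitude profile, its deviation from a reference trajectory obeys a linear time-varying equation. So does the linearization of a nonlinear vehicle along its reference. We therefore consider a tracking error $x(t) \in \mathbb{R}^n$ governed by
\begin{equation}\label{eq:system}
\dot x = A(t)x + B(t)u + C(t)w + b(t) + d, \qquad u(t) \in \mathcal{U}, \quad w(t) \in \sigma\mathcal{W}.
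\end{equation}
The coefficients $A$, $B$, $C$, $b$ are bounded and measurable on $[0,\infty)$ and are known in advance. The term $b$ accounts for the thrust demanded by the reference, and $d$ is an unknown model error. The sets $\mathcal{U}$ and $\mathcal{W}$ are nonempty, compact and convex. We assume that $\mathcal{W}$ has nonempty interior and contains $0$, possibly on its boundary. The number $\sigma \geq 0$ is the \emph{amplitude} of the malfunction. For $\mathcal{W} = [0,1]$ it is the saturation level used in \cite{BPWO}.

A controller started at time $t_0$ maps each pair of signals $(w,d)$ on $[t_0,\infty)$ to a signal $u \in \mathcal{F}(\mathcal{U})$. A \emph{clairvoyant} controller is subject to no further restriction. A controller has \emph{delay} $\tau > 0$ if, for every $t$, the restriction of $u$ to $[t_0,t]$ depends only on the restriction of $(w,d)$ to $[t_0,t-\tau]$. Signals are identified when they agree almost everywhere. This class contains all feedback laws, possibly nonlinear and with memory, based on delayed values of $x$ and $w$.

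\begin{definition}\label{def:tolerated}
Amplitude $\sigma$ is \emph{tolerated} by a class of controllers if there exist $\varepsilon > 0$ and $R < \infty$ with the following property. For every $t_0 \geq 0$, some controller of the class, started from $x(t_0) = 0$, ensures $\|x(t)\| \leq R$ for all $t \geq t_0$, all $w \in \mathcal{F}(\sigma\mathcal{W})$ and all $d \in \mathcal{F}(\varepsilon\mathbb{B})$.
\end{definition}

We denote by $\sigma^*(\tau)$ the supremum of the amplitudes tolerated with delay $\tau$, and by $\sigma^*_{cl}$ the supremum for clairvoyant controllers, with $\sup \emptyset := 0$. Clearly $\sigma^*$ is nonincreasing and $\sigma^*(\tau) \leq \sigma^*_{cl}$. The constants $\varepsilon$ and $R$ may depend on $\tau$. The simulated front of \cite{BPWO} fixes the accuracy, whereas $\sigma^*$ describes the limit that remains however much accuracy is given up.

\begin{problem}\label{prob}
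How does $\sigma^*(\tau)$ depend on the delay, and when does it equal $\sigma^*_{cl}$ at every delay?
\end{problem}

\section{Obstructions to resilient trajectory tracking}\label{sec:obstructions}

An \emph{adjoint solution} is a solution of $\dot p = -A(t)^\top p$ on $[0,\infty)$. With $a_0 := \sup_t \|A(t)\|$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|p(t)\| \leq e^{a_0|t-s|}\, \|p(s)\|.
\end{equation}
Along system~\eqref{eq:system} we have $\frac{d}{dt}\, p^\top x = p^\top (Bu + Cw + b + d)$.

\subsection{Lack of control authority}

The excess authority of the controller against direction $p$ is
\[
\mu_\sigma(t,p) := h_\mathcal{U}\big(-B(t)^\top p\big) - b(t)^\top p - \sigma h_\mathcal{W}\big(C(t)^\top p\big).
\]
We say that $w \in \mathcal{F}(\sigma\mathcal{W})$ is \emph{aligned} with an adjoint solution $p$ if $p^\top Cw = \sigma h_\mathcal{W}(C^\top p)$. Such a signal exists by measurable selection. Whatever the control, it yields
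\begin{equation}\label{eq:aligned}
\tfrac{d}{dt}\, p^\top x \geq -\mu_\sigma(t,p) + p^\top d.
\end{equation}

\begin{definition}
The \emph{margin condition} $(M_\sigma)$ holds if there exist $\varepsilon > 0$ and $R < \infty$ such that, for all adjoint solutions $p$ and all $0 \leq s \leq t$,
\[
\int_s^t \mu_\sigma\big(t',p(t')\big)\, dt' \geq \varepsilon \int_s^t \|p(t')\|\, dt' - R\|p(t)\|.
\]
\end{definition}

This condition involves neither feedback nor delay, and it allows $\mu_\sigma$ to be negative at times. Since $h_\mathcal{W} \geq 0$, condition $(M_\sigma)$ implies $(M_0)$.

\begin{proposition}\label{prop:necessary}
If $\sigma$ is tolerated by clairvoyant controllers, then $(M_\sigma)$ holds.
\end{proposition}
\begin{proof}
Let $p \neq 0$. Start at $t_0 = s$, take $w$ aligned with $p$, and take $d = \varepsilon p/\|p\|$. Integrate \eqref{eq:aligned} over $[s,t]$ and use $x(s) = 0$ and $p(t)^\top x(t) \leq R\|p(t)\|$.
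\end{proof}

\subsection{Lack of time}

The numerator in \eqref{eq:G} measures what the malfunction can do before it is noticed. The denominator bounds, up to a constant, what the controller can do afterwards. The supremum is finite by \eqref{eq:gronwall} and is nonincreasing in $L$, so $G(\tau)$ is well defined.

\begin{lemma}\label{lem:dichotomy}
Either $G(\tau) = 0$ for all $\tau > 0$, or $G(\tau) \to \infty$ as $\tau \to \infty$.
\end{lemma}
\begin{proof}
Suppose that $G(\tau_0) > 0$. For each integer $k \geq 1$ choose $s_k$ and an adjoint solution $p_k$ with
\[
\int_{s_k}^{s_k+\tau_0} \|C^\top p_k\| = 1, \qquad \int_{s_k+\tau_0}^{s_k+\tau_0+k} \|p_k\| \leq \frac{2}{G(\tau_0)}.
\]
By \eqref{eq:gronwall}, the functions $t \mapsto \|p_k(s_k+t)\|$ are uniformly bounded and equicontinuous on compact subsets of $[0,\infty)$. A subsequence converges locally uniformly to a function $\pi$, which is integrable. For fixed $\tau \geq \tau_0$ and $L$, testing the supremum in \eqref{eq:G} on this subsequence shows that it is at least $1/\int_\tau^{\tau+L} \pi$. Thus $G(\tau) \geq 1/\int_\tau^\infty \pi$, which tends to infinity.
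\end{proof}

Since $\mathcal{W}$ has nonempty interior, there is $\omega > 0$ with $h_\mathcal{W}(z) + h_\mathcal{W}(-z) \geq \omega\|z\|$ for all $z$. Set $c_1 := \diam(\mathcal{U}) \sup_t \|B(t)\|/\omega$.

\begin{proposition}\label{prop:upper}
If $\sigma$ is tolerated with delay $\tau$, then $\sigma G(\tau) \leq c_1$.
\end{proposition}
\begin{proof}
Start the controller at time $s$ and take $d = 0$. Let $w^\pm$ be aligned with $\pm p$ on $[s,s+\tau]$ and vanish afterwards, and let $x^\pm$ be the resulting trajectories. The two controls coincide on $[s,s+\tau]$. For $t \in J := [s+\tau,s+\tau+L]$ we obtain
\[
2R\|p(t)\| \geq p(t)^\top \big(x^+(t) - x^-(t)\big) \geq \sigma\omega \int_s^{s+\tau} \|C^\top p\| - c_1\omega \int_J \|p\|.
\]
Averaging over $t \in J$ bounds $\sigma$ times the ratio in \eqref{eq:G} by $c_1 + 2R/(\omega L)$. Let $L \to \infty$.
\end{proof}

We now prove converses to these two propositions.

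\section{Resilience theory for arbitrary actuation delays}\label{sec:theory}

\subsection{A dual framework for actuation delay}

Fix $t_0$ and $\tau$, and set $t_k := t_0 + k$ and $D := \lceil \tau \rceil + 1$. Let $\Phi$ solve $\dot\Phi = -\Phi A$ with $\Phi(t_0) = I$, so that $\frac{d}{dt}(\Phi x) = \Phi(Bu + Cw + b + d)$. We identify a vector $p \in \mathbb{R}^n$ with the adjoint solution $p(t) = \Phi(t)^\top p$. For $k \geq 0$ define the compact convex sets
\[
\mathcal{U}_k := \Big\{ \int_{t_k}^{t_{k+1}} \Phi(Bu+b) : u \in \mathcal{F}(\mathcal{U}) \Big\}, \qquad
\mathcal{W}_k := \Big\{ \int_{t_k}^{t_{k+1}} \Phi Cw : w \in \mathcal{F}(\mathcal{W}) \Big\},
\]
and $\mathcal{N}_k := \Phi(t_k)[-1,1]^n$. The support functions of $-\mathcal{U}_k$, $\mathcal{W}_k$ and $\mathcal{N}_k$ are
\[
\alpha_k(p) = \int_{t_k}^{t_{k+1}} \mu_0\big(t,p(t)\big)\,dt, \qquad \beta_k(p) = \int_{t_k}^{t_{k+1}} h_\mathcal{W}\big(C(t)^\top p(t)\big)\,dt \geq 0, \qquad \nu_k(p) = \|p(t_k)\|_1.
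\]
For $k < 0$ the three sets are $\{0\}$ and the three functions vanish.

In this section, $c$ denotes positive constants that depend only on system~\eqref{eq:system}, and not on $\sigma$, $t_0$ or $\tau$. By \eqref{eq:gronwall}, for $k,l \geq 0$,
\begin{equation}\label{eq:compare}
|\alpha_k| + \beta_k \leq c\,\nu_k, \qquad \nu_l \leq c^{|l-k|}\nu_k, \qquad c^{-1}\nu_k(p) \leq \int_{t_k}^{t_{k+1}} \|p(t)\|\,dt \leq c\,\nu_k(p).
\end{equation}

The adversary of Proposition~\ref{prop:necessary} commits to one adjoint solution. Against a delayed controller it can also keep several directions open and choose among them later. The following object records these options.

\begin{definition}
A \emph{scheme} is a sequence of pairs of lists $(P_k,Q_k)_{k \in \mathbb{Z}}$ such that $P_k \cup Q_k$ splits $P_{k-1}$ for every $k$. We require $P_k = P_0$ and $Q_k = \emptyset$ for $k \leq 0$, and $P_k = Q_k = \emptyset$ for large $k$.
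\end{definition}

The vectors of $P_k$ remain active at step $k$, while those of $Q_k$ are discarded. To each scheme we associate
\[
S_P := \sum_k \nu_k[P_k], \qquad S_Q := \sum_k \nu_k[Q_k], \qquad \Sigma_j := \sum_k \beta_k[P_{k+j}] \quad (j \in \mathbb{Z}).
\]
The symbol $O(S_Q)$ stands for a constant multiple of $S_Q$. That constant may depend on $\sigma$, $\tau$ and the auxiliary parameters chosen below, but never on $t_0$ or on the scheme.

The next result combines three classical ideas: Pontryagin's alternating sums \cite{Pontryagin}, delay reduction by prediction \cite{Artstein,LYO}, and convexification by splitting \cite{AM}.

\begin{proposition}\label{prop:duality}
Suppose that there exist $\varepsilon_1 > 0$ and $R_1 > 0$, independent of $t_0$, such that every scheme satisfies
\begin{equation}\label{eq:dual}
\sum_k \alpha_k[P_k] \geq \sigma\Sigma_D + \varepsilon_1 S_P - R_1 S_Q.
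\end{equation}
Then $\sigma$ is tolerated with delay $\tau$, by a controller that measures only the samples $x(t_k)$.
\end{proposition}
\begin{proof}
Set $m_k := \alpha_k - \sigma\beta_{k-D} - \varepsilon_1\nu_k$ and $\phi_0 := 0$. For $k \geq 1$ let
\[
\phi_k(p) := \inf \sum_{j \geq k} \big( m_j[P_j] + R_1\nu_j[Q_j] \big).
\]
The infimum is over the eventually empty sequences in which $P_{k-1}$ consists of the single vector $p$, and $P_j \cup Q_j$ splits $P_{j-1}$ for all $j \geq k$. Discarding $p$ or keeping it unchanged at step $k$ gives
\begin{equation}\label{eq:bellman}
\phi_k \leq R_1\nu_k \qquad \text{and} \qquad \phi_k \leq m_k + \phi_{k+1}.
\end{equation}
These inequalities also hold for $k = 0$, the second one by \eqref{eq:dual}. By induction, every $\phi_k$ is finite. Scaling and concatenating sequences shows that $\phi_k$ is sublinear. It is therefore the support function of a nonempty compact convex set $\mathcal{K}_k$, with $\mathcal{K}_0 = \{0\}$. Inequalities \eqref{eq:bellman} become
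\begin{equation}\label{eq:tube}
\mathcal{K}_k \subseteq R_1\mathcal{N}_k \qquad \text{and} \qquad \mathcal{K}_k \oplus \sigma\mathcal{W}_{k-D} \oplus \varepsilon_1\mathcal{N}_k \subseteq \mathcal{K}_{k+1} \oplus (-\mathcal{U}_k).
\end{equation}

Let $\xi_k := \int_{t_{k-D}}^{t_{k-D+1}} \Phi(Cw+d)$ for $k \geq D$, and $\xi_k := 0$ for $k < D$. If $\|d\| \leq \varepsilon := \varepsilon_1 e^{-a_0D}$, then $\xi_k \in \sigma\mathcal{W}_{k-D} \oplus \varepsilon_1\mathcal{N}_k$. The vector $\xi_k$ can be computed from past controls and from the samples of $x$ up to time $t_{k-D+1} \leq t_k - \tau$.

Starting from $\zeta_0 := 0$, inclusion \eqref{eq:tube} lets the controller choose $v_k \in \mathcal{U}_k$ with
\[
\zeta_{k+1} := \zeta_k + \xi_k + v_k \in \mathcal{K}_{k+1}.
\]
It then applies on $[t_k,t_{k+1})$ a control realizing $v_k$. This controller has delay $\tau$, and
\[
x(t_k) = \Phi(t_k)^{-1}\zeta_k + \int_{\max(t_0,\,t_k-D)}^{t_k} \Phi(t_k)^{-1}\Phi(t)\,(Cw+d)\,dt.
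\]
The first term lies in $[-R_1,R_1]^n$, and the second is bounded independently of $k$ and $t_0$. Since all coefficients and inputs are bounded, $x$ is also uniformly bounded between samples.
\end{proof}

The margin condition gives \eqref{eq:dual} with earlier lists in place of later ones.

\begin{lemma}\label{lem:window}
If $(M_\sigma)$ holds, there exist $\varepsilon_0 > 0$ and an integer $\ell \geq 1$, independent of $t_0$ and $\tau$, such that every scheme satisfies
\[
\sum_k \alpha_k[P_k] \geq \frac{\sigma}{\ell} \sum_{j=0}^{\ell-1} \Sigma_{-j} + \varepsilon_0 S_P - O(S_Q).
\]
\end{lemma}
\begin{proof}
By $(M_\sigma)$ and \eqref{eq:compare}, there are $\varepsilon' > 0$ and $R \geq 0$ such that, for all $i \in \mathbb{Z}$ and $\ell \geq 1$,
\[
\sum_{k=i}^{i+\ell-1} (\alpha_k - \sigma\beta_k) \geq \varepsilon' \sum_{k=i}^{i+\ell-1} \nu_k - R\,\nu_{i+\ell}.
\]
Negative values of $i$ are allowed because all terms of negative index vanish. Fix $\ell \geq 1 + R/\varepsilon'$, evaluate this inequality on $P_i$, and sum over $i$. With $N_j := \sum_k \nu_k[P_{k-j}]$, we obtain
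\begin{equation}\label{eq:windows}
\sum_{j=0}^{\ell-1} \Big( \sum_k \alpha_k[P_{k-j}] - \sigma\Sigma_{-j} \Big) \geq \varepsilon' \sum_{j=0}^{\ell-1} N_j - R N_\ell.
\end{equation}
For sublinear $g$ and $i \leq i'$ we have $g[P_i] \leq g[P_{i'}] + \sum_{i < l \leq i'} g[Q_l]$. Together with \eqref{eq:compare}, this gives for $0 \leq j < \ell$
\[
\sum_k \alpha_k[P_{k-j}] \leq \sum_k \alpha_k[P_k] + O(S_Q) \qquad \text{and} \qquad N_\ell \leq N_j + O(S_Q).
\]
Since $N_0 = S_P$ and $\varepsilon'(\ell-1) \geq R$, the right side of \eqref{eq:windows} is at least $\varepsilon' S_P - O(S_Q)$. Divide by $\ell$ and set $\varepsilon_0 := \varepsilon'/\ell$.
\end{proof}

It remains to compare $\Sigma_D$ with $\Sigma_{-j}$. The adversary gains from splitting because $\beta_k$ is sublinear. This gain is a gap in Jensen's inequality, like the minimax regret in online learning \cite{AABR}. We must bound it although the norms $\nu_k$ may become arbitrarily distorted over time.

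\subsection{A potential that measures splitting}

For a matrix $F$ with $j$ columns, let $v(F)$ be the sum of the absolute values of its $j \times j$ minors, with $v(F) := 1$ if $j = 0$. The zonotope generated by the rows of $F$ has volume $2^j v(F)$ \cite{Schneider}. For any matrix $H$, let $H_J$ be its submatrix with column set $J$, and define
\[
V_j(H) := \sum_{|J| = j} v(H_J), \qquad \Pi_H(s) := \max_{j \geq 0} \frac{V_j(H)}{s^j}, \qquad \Psi(H) := \int_0^\infty \log \Pi_H(s)\, ds.
\]
Since $V_0 = 1$, we have $\Psi \geq 0$. The potential $\Psi$ vanishes on empty matrices and is invariant under transposition. For a matrix of rank one it is the sum of the absolute values of the entries. In higher rank, it detects changes in thin directions even when other directions are far larger.

\begin{lemma}\label{lem:potential}
Let $H'$ be a matrix of rank at most $n$.
\begin{enumerate}
\item[(i)] If $H$ is obtained by deleting a row or a column $z$ from $H'$, then $\Psi(H) \leq \Psi(H') \leq \Psi(H) + n\|z\|_1$. In particular, $\Psi$ is finite.
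\item[(ii)] If the rows of $H'$ split the rows of $H$, then $\Psi(H) \leq \Psi(H')$. If moreover $\|\lambda\|_\infty \leq 1$ and $\delta := \|H'\lambda\|_1 - \|H\lambda\|_1 > 0$, then
\[
\Psi(H') - \Psi(H) \geq \frac{\delta}{32(n+1)^2} \left( \frac{\delta}{8\|H'\lambda\|_1} \right)^n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a matrix $F$ with $j$ columns and a column vector $z$, we have
\begin{equation}\label{eq:baseheight}
\frac{v(F)\, \dist_1(z,\Image F)}{j+1} \leq v([F\ z]) \leq v(F)\, \|z\|_1.
\end{equation}
The upper bound follows from Laplace expansion along $z$. For the lower bound, let $I$ be a set of $j$ rows on which $F$ has a nonzero minor $f_I$. Consider the vector of $\Image F$ that agrees with $z$ on $I$. Its error in a row $i \notin I$ has modulus $|f'_{I \cup \{i\}}|/|f_I|$, where $f'$ denotes the minors of $[F\ z]$. Hence $|f_I| \dist_1(z,\Image F) \leq \sum_{i \notin I} |f'_{I \cup \{i\}}|$. Summing over $I$ proves \eqref{eq:baseheight}.

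(i) By transposition we may assume that $z$ is a column. For $\theta \in [0,1]$ let $H^\theta := [H\ \ \theta z]$. Then $V_j(H^\theta) = V_j(H) + \theta\gamma_j$, where $\gamma_0 = 0$ and $0 \leq \gamma_j \leq \|z\|_1 V_{j-1}(H^\theta)$ by \eqref{eq:baseheight}.

For fixed $s$, the function $\theta \mapsto \log \Pi_{H^\theta}(s)$ is nondecreasing and Lipschitz. Its derivative is almost everywhere $\gamma_j/V_j(H^\theta)$, where $j$ is a maximizing index. For fixed $\theta$, an index $j \geq 1$ can be maximizing only if $j \leq n$, $V_j(H^\theta) > 0$ and $s \leq V_j(H^\theta)/V_{j-1}(H^\theta)$. Each such index therefore contributes at most $\|z\|_1$ to the integral of the derivative over $s$. Integrating over $\theta$ proves (i).

(ii) For a column set $J$, let $\mathcal{Z}_J$ and $\mathcal{Z}'_J$ be the zonotopes generated by the rows of $H_J$ and $H'_J$. Since $\mathcal{Z}_J \subseteq \mathcal{Z}'_J$, we have $v(H_J) \leq v(H'_J)$. Thus $\Pi_H \leq \Pi_{H'}$, which proves the first claim.

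Set $z := H'\lambda$ and $\kappa := \delta/(8\|z\|_1) \leq 1/8$. Call $J$ \emph{good} if $\|z - H'_Ja\|_1 \leq \delta/4$ for some vector $a$. Adding rows together does not increase the norm $\|\cdot\|_1$, so such an $a$ satisfies
\[
\|H'_Ja\|_1 - \|H_Ja\|_1 \geq \delta/2 \qquad \text{and} \qquad \|H'_Ja\|_1 \leq 2\|z\|_1.
\]
Hence $a \neq 0$ and $h_{\mathcal{Z}_J}(a) \leq (1-2\kappa)\, h_{\mathcal{Z}'_J}(a)$. Let $y$ maximize $a^\top y$ over $\mathcal{Z}'_J$. The subset $(1-\kappa)y + \kappa\mathcal{Z}'_J$ of $\mathcal{Z}'_J$ meets $\mathcal{Z}_J$ only within a hyperplane. Comparing volumes gives
\begin{equation}\label{eq:good}
v(H_J) \leq (1-\kappa^n)\, v(H'_J) \qquad \text{for every good } J \text{ with } |J| \leq n.
\end{equation}

To find good sets, we weight column sets by their volumes, as in volume sampling \cite{DRVW}. Inequality \eqref{eq:baseheight}, multilinearity of determinants and $\|\lambda\|_\infty \leq 1$ yield
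\begin{equation}\label{eq:sampling}
\sum_{|J|=j} v(H'_J) \dist_1(z,\Image H'_J) \leq (j+1) \sum_{|J|=j} v([H'_J\ z]) \leq (j+1)^2\, V_{j+1}(H').
\end{equation}
Let $0 < s \leq s_0 := \delta/\big(16(n+1)^2\big)$. We claim that
\begin{equation}\label{eq:gain}
\log \Pi_{H'}(s) - \log \Pi_H(s) \geq \kappa^n/2.
\end{equation}
This is clear if $\Pi_{H'}(s) \geq 2\Pi_H(s)$. Otherwise, let $j \leq n$ be a maximizing index for $\Pi_H(s)$. Then $V_{j+1}(H') \leq 2sV_j(H) \leq 2sV_j(H')$. By \eqref{eq:sampling}, the mean of $\dist_1(z,\Image H'_J)$ for the weights $v(H'_J)/V_j(H')$ is at most $\delta/8$. By Markov's inequality, the good sets carry at least half of the weight. Then \eqref{eq:good} gives $V_j(H) \leq (1-\kappa^n/2)V_j(H')$, which proves \eqref{eq:gain}. Integrating \eqref{eq:gain} over $(0,s_0]$ completes the proof.
\end{proof}

For two lists $P$ and $Y$ in $\mathbb{R}^n$, let $\Psi(P,Y)$ be the potential of the matrix $(p^\top y)_{p \in P,\, y \in Y}$, whose rank is at most $n$. We can now bound the adversary's gain by the increase of this potential, uniformly in the shapes of the sets involved.

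\begin{lemma}\label{lem:convex}
For every $\eta \in (0,1)$ there is a constant $K = K(n,\eta)$ with the following property. If $P'$ splits $P$, and $\mathcal{X}$ is a nonempty compact convex subset of $\mathcal{Z}(Y)$, then
\[
h_\mathcal{X}[P'] - h_\mathcal{X}[P] \leq \eta \sum_{p \in P'} \max_{x \in \mathcal{X}} |p^\top x| + K \big( \Psi(P',Y) - \Psi(P,Y) \big).
\]
\end{lemma}
\begin{proof}
Write $\Gamma := \Psi(P',Y) - \Psi(P,Y) \geq 0$ and $\Delta(g) := g[P'] - g[P]$. For $y \in \mathcal{Z}(Y)$ let $g_y(p) := |p^\top y|$. The vector $y$ is a combination of the members of $Y$ with coefficients in $[-1,1]$. For every $\theta \in (0,1)$ we therefore have
\begin{equation}\label{eq:segment}
\Delta(g_y) \leq \theta\, g_y[P'] + K_\theta\Gamma, \qquad K_\theta := 32(n+1)^2(8/\theta)^n,
\end{equation}
by applying Lemma~\ref{lem:potential}(ii) when $\Delta(g_y) > \theta g_y[P']$.

John's theorem \cite{Schneider}, applied in the span of $\mathcal{X}$, gives a possibly singular $n \times n$ matrix $F$ such that
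\[
F\mathbb{B} \subseteq \co(\mathcal{X} \cup -\mathcal{X}) \subseteq \sqrt{n}\, F\mathbb{B}.
\]
The seminorm $g_F(p) := \|F^\top p\|$ is at most $\max_{x \in \mathcal{X}} |p^\top x|$. It equals a constant $\kappa_n$, depending only on $n$, times the average of $g_{Fe}$ over unit vectors $e$. Since $Fe \in \mathcal{Z}(Y)$, averaging \eqref{eq:segment} yields
\begin{equation}\label{eq:ellipsoid}
\Delta(g_F) \leq \theta\, g_F[P'] + \kappa_n K_\theta\Gamma.
\end{equation}

We can write $h_\mathcal{X}(p) = h(F^\top p)$, where $h$ is the support function of a compact convex subset of $\sqrt{n}\,\mathbb{B}$. In particular, $h$ is $\sqrt{n}$-Lipschitz. Consider a sum $z = \sum_i z_i$, and set $m := \sum_i \|z_i\|$ and $\delta := m - \|z\|$. Choose a unit vector $e$ with $z = \|z\|e$. The identity $\big\| z_i - \|z_i\|e \big\|^2 = 2\|z_i\|\big(\|z_i\| - e^\top z_i\big)$ and the Cauchy--Schwarz inequality give
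\[
\sum_i h(z_i) - h(z) = \sum_i \big( h(z_i) - h(\|z_i\|e) \big) + \delta\, h(e) \leq \sqrt{n}\,\big( \sqrt{2m\delta} + \delta \big) \leq 3\sqrt{nm\delta} \leq \frac{\eta}{2}m + \frac{9n}{2\eta}\delta.
\]
Apply this to the images under $F^\top$ of each $p \in P$ and of the vectors replacing it. Summing gives $\Delta(h_\mathcal{X}) \leq \frac{\eta}{2} g_F[P'] + \frac{9n}{2\eta} \Delta(g_F)$. We conclude with \eqref{eq:ellipsoid} for $\theta = \eta^2/(9n)$.
\end{proof}

\subsection{Resilient trajectory tracking with zero exposure}

When the exposure vanishes, postponing the lists by one step is almost worthless to the adversary.

\begin{lemma}\label{lem:shift}
Assume that $G \equiv 0$. For every $j \in \mathbb{Z}$ and $\eta > 0$, all schemes satisfy
\[
\Sigma_j - \Sigma_{j-1} \leq \eta S_P + O(S_Q).
\]
\end{lemma}
\begin{proof}
Let $M > 0$. There is an integer $L$, independent of $t_0$, such that
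\begin{equation}\label{eq:absorb}
M\beta_{i-j} \leq \nu_i + \nu_{i+1} + \dots + \nu_{i+L-1} \qquad \text{for all } i \geq 1.
\end{equation}
Indeed, $G(1) = 0$ and \eqref{eq:compare} show that for every $\theta > 0$ there is an integer $L_0$ with $\beta_k \leq \theta(\nu_{k+1} + \dots + \nu_{k+L_0})$ for all $k$. For $k = i-j$, at most $|j|$ of these terms have an index below $i$, and each of those is at most $c^{|j|}\nu_i$. It suffices to take $\theta$ small and $L = L_0 + |j| + 1$.

Let $Y_i$ be the list of all columns of $\Phi(t_i), \dots, \Phi(t_{i+L-1})$. The right side of \eqref{eq:absorb} is the support function of $\mathcal{Z}(Y_i)$, so $M\mathcal{W}_{i-j} \subseteq \mathcal{Z}(Y_i)$. Set
\[
P'_i := P_i \cup Q_i \qquad \text{and} \qquad \Gamma_i := \Psi(P'_i,Y_i) - \Psi(P_{i-1},Y_i).
\]
To pass from $(P'_i,Y_i)$ to $(P_i,Y_{i+1})$, we delete the rows indexed by $Q_i$, delete the columns coming from $\Phi(t_i)$, and add new columns. Lemma~\ref{lem:potential}(i) gives
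\[
\Gamma_i \leq \Psi(P_i,Y_{i+1}) - \Psi(P_{i-1},Y_i) + n\,\nu_i[P_i] + n \sum_{l=i}^{i+L-1} \nu_l[Q_i].
\]
The potentials telescope, are nonnegative, and vanish for large $i$. Therefore
\begin{equation}\label{eq:budget}
\sum_{i \geq 1} \Gamma_i \leq nS_P + O(S_Q).
\end{equation}
Note that the coefficient of $S_P$ does not depend on $M$ or $L$.

By \eqref{eq:compare}, there is a constant $c'$, depending only on $j$ and the system, such that $|p^\top x| \leq c'\nu_i(p)$ for all $x \in \mathcal{W}_{i-j}$. Apply Lemma~\ref{lem:convex} to $\mathcal{X} = M\mathcal{W}_{i-j}$ with a parameter $\eta' \in (0,1)$, and divide by $M$. Since $\beta_{i-j}[P_i] \leq \beta_{i-j}[P'_i]$, we obtain
\[
\Sigma_j - \Sigma_{j-1} = \sum_{i \geq 1} \big( \beta_{i-j}[P_i] - \beta_{i-j}[P_{i-1}] \big) \leq \eta'c'(S_P + S_Q) + \frac{K(n,\eta')}{M} \sum_{i \geq 1} \Gamma_i.
\]
First choose $\eta'$ with $\eta'c' \leq \eta/2$, then choose $M \geq 2nK(n,\eta')/\eta$, and use \eqref{eq:budget}.
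\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:flat}
Assume that $G \equiv 0$. For every $\sigma \geq 0$, the following statements about system~\eqref{eq:system} are equivalent:
\begin{enumerate}
\item[(a)] $\sigma$ is tolerated by clairvoyant controllers;
\item[(b)] the margin condition $(M_\sigma)$ holds;
\item[(c)] for every $\tau > 0$, amplitude $\sigma$ is tolerated with delay $\tau$.
\end{enumerate}
The controllers in (c) need only delayed samples of the state, and no measurement of $w$.
\end{theorem}
\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{prop:necessary}. Assume (b), fix $\tau$, and take $\varepsilon_0$ and $\ell$ from Lemma~\ref{lem:window}. Choose $\eta > 0$ with $\sigma(D+\ell)\eta \leq \varepsilon_0/2$. For $0 \leq j < \ell$, at most $D+\ell$ applications of Lemma~\ref{lem:shift} give
\[
\sigma\Sigma_D \leq \sigma\Sigma_{-j} + \frac{\varepsilon_0}{2} S_P + O(S_Q).
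\]
Lemma~\ref{lem:window} then yields \eqref{eq:dual} with $\varepsilon_1 = \varepsilon_0/2$, and Proposition~\ref{prop:duality} proves (c).
\end{proof}

No amplitude is lost between (a) and (c). The theorem also requires no cancellation of $Cw$ by $Bu$, whether immediate or after a correction time.

\subsection{Resilient trajectory tracking with positive exposure}

We next show that Proposition~\ref{prop:upper} gives the correct order of decay. For this purpose we replace a sequence of splittings, up to a constant factor, by lists to which vectors are only added.

\begin{lemma}\label{lem:nested}
Let $\mathcal{X}_1 \subseteq \dots \subseteq \mathcal{X}_N$ be compact convex sets, symmetric about $0$, in a space of dimension $n$. There exist lists $E_1, \dots, E_N$, each a sublist of the next, such that $\mathcal{X}_k \subseteq \mathcal{Z}(E_k) \subseteq 9^n \mathcal{X}_k$ for all $k$.
\end{lemma}
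\begin{proof}
We prove the claim by induction on $n$, with the constant $\gamma_n := \frac34(9^n-1)$. The case $n = 0$ is trivial, and we use the empty list as long as $\mathcal{X}_k = \{0\}$.

Let $k_1$ be the first index with $\mathcal{X}_{k_1} \neq \{0\}$. Let $k_{i+1}$ be the first index $k > k_i$ with $\mathcal{X}_k \supseteq 2\mathcal{X}_{k_i}$, or $N+1$ if there is none. Consider the stage $k_i \leq k < k_{i+1}$. Its last set does not contain $2\mathcal{X}_{k_i}$. By separation, there are $y \in \mathcal{X}_{k_i}$ and a linear form $f$ such that $|f| < 2f(y)$ on all sets of the stage. Writing $x = \frac{f(x)}{f(y)}y + x'$ shows that, throughout the stage,
\[
\mathcal{X}_k \subseteq [-2y,2y] \oplus \big( 3\mathcal{X}_k \cap \ker f \big).
\]
Apply the induction hypothesis to the sets $3\mathcal{X}_k \cap \ker f$, and add $2y$ to each resulting list. The zonotope obtained at index $k$ contains $\mathcal{X}_k$ and lies in $\gamma\mathcal{X}_k$, where $\gamma := 2 + 3\gamma_{n-1}$.

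Let $E_k$ be this list together with the final lists of all earlier stages. The final zonotope of a stage $i' < i$ lies in $\gamma\mathcal{X}_{k_{i'+1}} \subseteq \gamma\, 2^{-(i-i'-1)}\mathcal{X}_k$. Summing gives $\mathcal{Z}(E_k) \subseteq 3\gamma\mathcal{X}_k = \gamma_n\mathcal{X}_k$.
\end{proof}

\begin{theorem}\label{thm:decay}
Assume that $(M_0)$ holds, as is the case whenever $\sigma^*_{cl} > 0$. Then there is $c_0 > 0$ such that, for every $\tau > 0$,
\[
\frac{c_0}{1+G(\tau)} \leq \sigma^*(\tau) \leq \frac{c_1}{G(\tau)},
\]
where the upper bound is omitted if $G(\tau) = 0$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, define the seminorms $g_k(p) := \int_{t_{k-D}}^{t_{k-D+1}} \|C^\top p\|$ for $k \geq D$, and $g_k := 0$ for $k < D$. Then $\Sigma_D \leq c\sum_k g_k[P_k]$.

We first show that there is an integer $L$, independent of $t_0$, such that
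\begin{equation}\label{eq:tails}
\sum_{k=i}^{i'} g_k \leq \gamma \sum_{k=i}^{i'+L} \nu_k \quad \text{for all } 0 \leq i \leq i', \qquad \text{where } \gamma := c\big(1+G(\tau)\big).
\end{equation}
Choose $L_0$ for which the supremum in \eqref{eq:G} is at most $1+G(\tau)$, and let $s := \max(t_0,t_i-D)$. The left side of \eqref{eq:tails} is at most $\int_s^{t_{i'}+\tau} \|C^\top p\|$. Cutting this integral at $s+\tau$ bounds it by $c\big(1+G(\tau)\big) \int_{s+\tau}^{t_{i'}+\tau+L_0} \|p\|$. Since $s+\tau \geq t_i-2$, inequalities \eqref{eq:gronwall} and \eqref{eq:compare} give \eqref{eq:tails} with $L = \lceil \tau+L_0 \rceil$.

We also use that every seminorm $g$ on $\mathbb{R}^n$ and every list $P$ satisfy
\begin{equation}\label{eq:auerbach}
\max_{\mathcal{Z}(P)} g \leq g[P] \leq n \max_{\mathcal{Z}(P)} g.
\end{equation}
The first inequality is the triangle inequality. For the second, Auerbach's lemma provides at most $n$ linear forms $f_i$ with $|f_i| \leq g \leq \sum_i |f_i|$, and $|f_i|[P] = \max_{\mathcal{Z}(P)} f_i$.

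Fix a scheme and a multiple $i_0 \geq 0$ of $L$. For $i_0 \leq k < i_0+2L$ let $\tilde P_k := P_k \cup \bigcup_{i_0 < l \leq k} Q_l$. Each of these lists splits the previous one, so their zonotopes are nested. Let $E_k$ be the lists given by Lemma~\ref{lem:nested} for these zonotopes. Apply \eqref{eq:tails} to each vector of $E_{i_0+L-1}$, with $i$ the index at which it enters and $i' = i_0+L-1$. With \eqref{eq:auerbach}, this yields
\[
\sum_{k=i_0}^{i_0+L-1} g_k[P_k] \leq n \sum_{k=i_0}^{i_0+L-1} g_k[E_k] \leq n\gamma \sum_{k=i_0}^{i_0+2L-1} \nu_k[E_k] \leq n^2 9^n \gamma \sum_{k=i_0}^{i_0+2L-1} \nu_k[\tilde P_k].
\]
When we sum over $i_0$, each index $k$ appears at most twice on the right. By \eqref{eq:compare}, the discarded vectors contribute $O(S_Q)$. Thus
\[
\Sigma_D \leq c\big(1+G(\tau)\big) S_P + O(S_Q).
\]
Lemma~\ref{lem:window}, applied at amplitude $0$, gives $\sum_k \alpha_k[P_k] \geq \varepsilon_0 S_P - O(S_Q)$ with $\varepsilon_0$ independent of $\tau$. Hence \eqref{eq:dual} holds whenever $\sigma c\big(1+G(\tau)\big) < \varepsilon_0$, and Proposition~\ref{prop:duality} applies.
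\end{proof}

Lemma~\ref{lem:dichotomy}, Proposition~\ref{prop:upper} and Theorems~\ref{thm:flat} and~\ref{thm:decay} together answer Problem~\ref{prob}.

\begin{corollary}[Zero--one law]\label{cor:law}
For system~\eqref{eq:system}, exactly one of the following holds.
\begin{enumerate}
\item[(i)] $G \equiv 0$, and $\sigma^*(\tau) = \sigma^*_{cl} = \sup\{\sigma \geq 0 : (M_\sigma) \text{ holds}\}$ for every $\tau > 0$.
\item[(ii)] $G(\tau) \to \infty$ and $\sigma^*(\tau) \to 0$ as $\tau \to \infty$. If moreover $\sigma^*_{cl} > 0$, then $\sigma^*(\tau)G(\tau)$ stays between two positive constants for large $\tau$.
\end{enumerate}
\end{corollary}

In particular, if some delay lowers the critical amplitude by any amount, then every positive amplitude is defeated by a long enough delay. Which case occurs depends only on $A$ and $C$, so it cannot be changed by strengthening the controlled actuators.

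\subsection{Resilient reachability from arbitrary initial errors}

Resilience in \cite{BO,BPWO} is a global property. For its uniform bounded-error version, we need no hypothesis on the exposure and no robustness margin.

\begin{definition}
Fix $\sigma$ and set $d = 0$. System~\eqref{eq:system} is \emph{resilient up to a bounded error} for a class of controllers if there is $R < \infty$ with the following property. For every $\rho > 0$ there is $T > 0$ such that, for all $t_0 \geq 0$ and $\|x(t_0)\| \leq \rho$, some controller of the class ensures $\|x(t)\| \leq R$ for all $t \geq t_0+T$ and all $w \in \mathcal{F}(\sigma\mathcal{W})$.
\end{definition}

\begin{theorem}\label{thm:global}
The following statements are equivalent:
\begin{enumerate}
\item[(a)] system~\eqref{eq:system} is resilient up to a bounded error for clairvoyant controllers;
\item[(b)] $(M_\sigma)$ holds, and the nonzero adjoint solutions satisfy
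\begin{equation}\label{eq:divergence}
\lim_{L \to \infty}\ \inf_{s,\,p}\ \frac{1}{\|p(s)\|} \int_s^{s+L} \|p(t)\|\, dt = \infty;
\end{equation}
\item[(c)] for every $\tau > 0$, system~\eqref{eq:system} is resilient up to a bounded error with delay $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a). Assume (a). Starting from $x(s) = \rho\, p(s)/\|p(s)\|$ with $w$ aligned with $p$, inequality \eqref{eq:aligned} gives
\begin{equation}\label{eq:global}
\int_s^t \mu_\sigma\big(t',p(t')\big)\,dt' \geq \rho\|p(s)\| - R\|p(t)\| \qquad \text{for all } t \geq s+T(\rho).
\end{equation}
We have $\mu_\sigma(t,p) \leq c\|p\|$. Averaging \eqref{eq:global} over $t \in [s+T,s+T+1]$ therefore yields $(c+R)\int_s^{s+T+1} \|p\| \geq \rho\|p(s)\|$. As $\rho$ is arbitrary, \eqref{eq:divergence} follows.

Now fix $\rho = R+1$ and the corresponding $T$. Given $s \leq t$, add \eqref{eq:global} over the $k := \lfloor (t-s)/T \rfloor$ consecutive intervals of length $T$ starting at $s$:
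\[
\int_s^{s+kT} \mu_\sigma\big(t',p(t')\big)\,dt' \geq \sum_{i=0}^{k-1} \|p(s+iT)\| - R\|p(s+kT)\|.
\]
By \eqref{eq:gronwall}, the sum is at least a fixed positive multiple of $\int_s^{s+kT} \|p\|$. The last term, and the integrals of $|\mu_\sigma|$ and $\|p\|$ over $[s+kT,t]$, are at most fixed multiples of $\|p(t)\|$. This proves $(M_\sigma)$ and hence (b).

Assume (b). By \eqref{eq:gronwall} and \eqref{eq:divergence} we have $G \equiv 0$. Theorem~\ref{thm:flat} provides controllers of delay $\tau$ with constants $\varepsilon$ and $R$. Consider the auxiliary system $\dot y = Ay + d'$ with $\|d'\| \leq \varepsilon$. The states at time $t_0$ that it can steer to $0$ in time $L$ form a compact convex set with support function $p \mapsto \varepsilon\int_{t_0}^{t_0+L} \|p(t)\|\,dt$. By \eqref{eq:divergence}, this set contains $\rho\mathbb{B}$ for some $L$ independent of $t_0$.

Choose $d'$ steering $y(t_0) = x(t_0)$ to $0$ in time $L$ and vanishing afterwards. Then $x-y$ solves \eqref{eq:system} from $0$ with model error $-d'$. Applying the controller to $(w,-d')$ keeps $\|x-y\| \leq R$, which proves (c).
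\end{proof}

Condition~\eqref{eq:divergence} is a uniform version of the criterion of \cite{SB} for a fully actuated system.

\section{Nonlinear resilience in the presence of actuation delay}\label{sec:nonlinear}

Because the preceding results allow arbitrary time dependence, they apply along trajectories of nonlinear systems. Consider
\begin{equation}\label{eq:nonlinear}
\dot X = f(t,X) + r\big( g_u(t,X)u + g_w(t,X)w + d \big),
\end{equation}
where $r > 0$ is the thrust-to-mass ratio. Let $X_\text{ref}$ solve the unforced equation $\dot X = f(t,X)$ on $[0,\infty)$. On a tube of fixed radius around $X_\text{ref}$, we assume that $f$, $g_u$, $g_w$ are measurable in $t$ and that $f$ is differentiable in $X$. We also assume that $\partial_X f$, $g_u$, $g_w$ are bounded and Lipschitz in $X$ on this tube, uniformly in $t$. The \emph{linearization} is system~\eqref{eq:system} with $b = 0$ and with $A = \partial_X f$, $B = g_u$, $C = g_w$ evaluated along $X_\text{ref}$.

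\begin{definition}
Amplitude $\sigma$ is \emph{tolerated at low thrust} by a class of controllers if the scaled error $x := (X - X_\text{ref})/r$ has the property of Definition~\ref{def:tolerated} for all sufficiently small $r$, with $\varepsilon$ and $R$ independent of $r$.
\end{definition}

\begin{theorem}\label{thm:nonlinear}
For every $\tau > 0$, system~\eqref{eq:nonlinear} tolerates $\sigma$ at low thrust with delay $\tau$ if and only if its linearization tolerates $\sigma$ with delay $\tau$. If $\sigma$ is tolerated at low thrust by clairvoyant controllers, then the linearization satisfies $(M_\sigma)$. Consequently, Corollary~\ref{cor:law} holds for the low-thrust critical amplitudes of system~\eqref{eq:nonlinear}.
\end{theorem}
\begin{proof}
In the tube, the scaled error obeys $\dot x = Ax + Bu + Cw + d + e_r(t,x,u,w)$. The remainder $e_r$ is Lipschitz in $x$ and is bounded by a constant times $r(\|x\| + \|x\|^2)$. Given $\varepsilon$ and $R$, let $\tilde e_r$ be $e_r$ evaluated at the projection of $x$ onto $(R+1)\mathbb{B}$. For small $r$ we have $\|\tilde e_r\| \leq \varepsilon/2$.

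Suppose that a controller of delay $\tau$ works for the linearization with constants $\varepsilon$ and $R$. For $\|d\| \leq \varepsilon/2$, run the error equation with $\tilde e_r$ in place of $e_r$, and feed the controller with $(w,d+\tilde e_r)$. Since $\tau > 0$, this loop can be solved on successive intervals of length $\tau$, and it defines a controller of delay $\tau$. It keeps $\|x\| \leq R$. Hence $\tilde e_r = e_r$, and $X_\text{ref} + rx$ solves \eqref{eq:nonlinear}.

Conversely, take a controller of delay $\tau$ for \eqref{eq:nonlinear} at a small value of $r$. Run the linearization with $\|d\| \leq \varepsilon/2$, and feed this controller with $(w,d-\tilde e_r)$. As long as $\|x\| \leq R+1$, the curve $X_\text{ref} + rx$ is the solution of \eqref{eq:nonlinear} for these inputs, so $\|x\| \leq R$. By continuity this bound holds for all times.

For a clairvoyant controller of \eqref{eq:nonlinear}, the bound $\|x\| \leq R$ gives $\|e_r\| \leq \varepsilon/2$. The proof of Proposition~\ref{prop:necessary} then yields $(M_\sigma)$ with constant $\varepsilon/2$. The last claim follows from Lemma~\ref{lem:dichotomy}, Proposition~\ref{prop:upper} and Theorems~\ref{thm:flat} and~\ref{thm:decay}.
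\end{proof}

\section{Application scenarios}\label{sec:scenarios}

\subsection{A transition with zero Lyapunov exponents}

For $a \geq 0$ consider the scalar system
\[
\dot x = \frac{a}{1+t}\,x + u + w + d, \qquad \mathcal{U} = \mathcal{W} = [-1,1].
\]
Its Lyapunov and Bohl exponents vanish for every $a$. The adjoint solutions are the multiples of $(1+t)^{-a}$, and $\mu_\sigma = (1-\sigma)|p|$. Thus $(M_\sigma)$ holds exactly when $\sigma < 1$, and direct cancellation gives $\sigma^*_{cl} = 1$.

Since $a/(1+t)$ is nonincreasing, the supremum in \eqref{eq:G} is attained at $s = 0$. For $a \leq 1$ we find $G \equiv 0$, so $\sigma^*(\tau) = 1$ at every delay. For $a > 1$ we find $G(\tau) = (1+\tau)^{a-1} - 1$, so $\sigma^*(\tau)$ has order $\tau^{1-a}$. Exponential growth rates therefore cannot replace the exposure in Corollary~\ref{cor:law}.

\subsection{Periodic orbits}

\begin{proposition}\label{prop:periodic}
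Suppose that $A$ is periodic.
\begin{enumerate}
\item[(i)] If no Floquet multiplier has modulus greater than $1$, then \eqref{eq:divergence} holds, and $G \equiv 0$ for every bounded measurable $C$.
\item[(ii)] If $C$ has the same period as $A$, then $G \equiv 0$ if and only if $C^\top p = 0$ almost everywhere for every adjoint solution $p$ tending to $0$. Otherwise $\sigma^*(\tau)$ decays at least exponentially.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:gronwall}, an integrable adjoint solution tends to $0$. In case (i), Floquet theory excludes nonzero solutions of this kind, so $\|p(s)\|/\int_s^{s+L} \|p\|$ decreases to $0$ as $L \to \infty$. By periodicity and homogeneity, the pair $(s,p(s))$ can be restricted to a compact set. Dini's theorem makes the convergence uniform, which proves (i).

Under the condition stated in (ii), the same argument applies to the ratio in \eqref{eq:G}. If some $p$ violates that condition, then $p$ decays exponentially by Floquet theory. In that case $G(\tau) \geq \int_0^\tau \|C^\top p\| \big/ \int_\tau^\infty \|p\|$ grows exponentially, and Proposition~\ref{prop:upper} applies.
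\end{proof}

All Floquet multipliers of an elliptic Keplerian orbit equal $1$. At low thrust, delay therefore never lowers the critical amplitude along such an orbit, whatever the thruster layout and the prescribed attitude profile. Along an unstable periodic orbit with periodic attitude, the critical amplitude decays exponentially as soon as a lost thruster excites an unstable mode.

\subsection{The inspector satellite}

The chaser of \cite{BPWO} has relative position $(X_1,X_2)$ and state $X = (X_1,X_2,\dot X_1,\dot X_2)$, with
\begin{equation}\label{eq:chaser}
\begin{bmatrix} \ddot X_1 - 3\Omega^2X_1 - 2\Omega\dot X_2 \\ \ddot X_2 + 2\Omega\dot X_1 \end{bmatrix} = rR_\theta \sum_{j=1}^5 \bar u_j b_j, \qquad \bar u_j \in [0,1].
\end{equation}
Here $\Omega > 0$ is the orbital rate, and $R_\theta$ is the rotation by the polar angle $\theta$ of $(X_1,X_2)$, which keeps the camera on the target. The thrust directions are $b_1 = -b_3 = (1,1)$, $b_2 = -b_5 = (1,-1)$ and $b_4 = (-\sqrt2,0)$. In place of the waypoint trajectory of \cite{BPWO}, we take as reference the unforced ellipse $(X_1,X_2) = \rho(\cos\Omega t,\, -2\sin\Omega t)$, which also circles the target.

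\begin{proposition}\label{prop:chaser}
Suppose that any one of the five thrusters produces an arbitrary measurable input in $[0,1]$. For every $\tau > 0$ there exist $R < \infty$ and $\kappa > 0$ with the following property. If $r/\rho \leq \kappa$ and the chaser starts on the reference, then a controller of delay $\tau$ keeps $\|X(t) - X_\text{ref}(t)\| \leq Rr$ at all times.
\end{proposition}
\begin{proof}
System~\eqref{eq:chaser} is invariant under a common scaling of $X$ and $r$, so we may take $\rho = 1$. Its drift has eigenvalues $0$, $0$ and $\pm \mathrm{i}\Omega$, so $G \equiv 0$ by Proposition~\ref{prop:periodic}. By Theorems~\ref{thm:flat} and~\ref{thm:nonlinear}, it suffices to verify $(M_1)$.

Let $q := (p_3,p_4)$ and $\tilde q := R_\theta^\top q$, with $\theta$ evaluated on the reference. If thruster $i$ is lost, then
\[
\mu_1 = \sum_{j \neq i} \max(0,-\tilde q^\top b_j) - \max(0,\tilde q^\top b_i).
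\]
For $i \neq 4$, the thruster opposite to $i$ cancels the negative term, and the other opposite pair contributes $|\tilde q^\top b_1|$ or $|\tilde q^\top b_2|$. For $i = 4$, the identity $b_4 = -(b_1+b_2)/\sqrt2$ gives $\mu_1 \geq (1-1/\sqrt2)\,|\tilde q^\top b_1|$. In every case, there is a fixed sign $\varsigma = \pm1$ such that
\[
\mu_1 \geq \tfrac14\, \big| q^\top R_\theta (1,\varsigma)^\top \big|.
\]

With $\varphi := \Omega t$, the vector $R_\theta(1,\varsigma)^\top$ is a positive multiple of $(\cos\varphi + 2\varsigma\sin\varphi,\ \varsigma\cos\varphi - 2\sin\varphi)$. Solving the adjoint equation gives
\[
q = \big( 2a_1 + a_3\cos\varphi + a_4\sin\varphi,\ \ a_2 - 3a_1\varphi - 2a_3\sin\varphi + 2a_4\cos\varphi \big),
\]
where the constants $a_1, \dots, a_4$ all vanish only if $p = 0$. Suppose that the scalar product of these two vectors vanishes over a period. By analyticity it vanishes identically. The unbounded term forces $a_1 = 0$, and replacing $\varphi$ by $\varphi+\pi$ then forces $a_2 = 0$. The values at $\varphi = 0$ and $\varphi = \pi/2$ give $a_3 + 2\varsigma a_4 = 0$ and $4a_3 + 2\varsigma a_4 = 0$. Hence $p = 0$.

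By compactness, the integral of $\mu_1$ over any full period is therefore at least a fixed positive multiple of the integral of $\|p\|$ over that period. We cut $[s,t]$ into full periods and a final remainder. On the remainder $\mu_1 \geq 0$, and $\int \|p\|$ is at most a fixed multiple of $\|p(t)\|$ by \eqref{eq:gronwall}. This proves $(M_1)$.
\end{proof}

For four of the five thrusters, the set of inputs left after instantaneous cancellation has $0$ on its boundary, which is why \cite{BPWO} sets these cases aside. Proposition~\ref{prop:chaser} shows that, for this reference and at low thrust, they still allow tracking with bounded error at any fixed delay.

\section{Conclusion and future work}

We determined how actuation delay affects the largest malfunction under which a linear time-varying system can keep its tracking error bounded. If the exposure vanishes, delayed samples of the state tolerate exactly the same amplitudes as complete knowledge of the future. Otherwise the critical amplitude tends to zero, and it does so like the inverse of the exposure whenever some malfunction is tolerated. The same law governs nonlinear systems along unforced trajectories in the low-thrust limit.

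Three questions remain open here. Our proof does not give the optimal growth of the error bound with the delay, which a mission with a prescribed keep-out zone would need. Our controller uses the future coefficients of the system, so attitude profiles revealed only online are not covered. Finally, the thrust threshold in Theorem~\ref{thm:nonlinear} depends on the delay, and we do not claim a zero--one law for nonlinear systems at fixed thrust.

\end{document}
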